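# M-MATRIX RICCATI EQUATIONS AND THE BUSY PERIOD DISTRIBUTIONS OF IRREDUCIBLE FLUID QUEUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace transform of the busy period of a Markov fluid queue is obtained from the minimal nonnegative solution of an M-matrix algebraic Riccati equation. We determine exactly which probability distributions arise in this way when the modulating chain is finite and irreducible and phases of zero rate are allowed. The density must be positive. The transform must be algebraic and holomorphic at infinity, with a single rightmost singularity, of square-root type. Finally, the second branch at that singularity must continue analytically along the real half-line to its right and stay above the first. We prove that these conditions are also sufficient. This is an analogue for fluid queues of O'Cinneide's characterization of phase-type distributions.

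**Key words.** nonsymmetric algebraic Riccati equations, M-matrices, Wiener-Hopf factorization, inverse problem, fluid queues, busy period, positive realization

**AMS subject classifications.** 15A24, 15B48, 60J27, 60K25

## 1. Introduction

The Wiener-Hopf factorization of a finite Markov chain [3, 17] is built from solutions of the nonsymmetric algebraic Riccati equation

$$XCX-XD-AX+B=0. \tag{1.1}$$

With this equation we associate the matrices

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad H=JK. \tag{1.2}$$

Guo [10] developed the theory of (1.1) algebraically for M-matrices $K$. In [10, Example 6.1] he follows the minimal solution along a family $\alpha I+W$, and finds that it survives for slightly negative $\alpha$ and then disappears. Such a parameter turns probabilities into Laplace transforms. Here we study the inverse problem: which transforms can be produced?

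An *irreducible fluid queue* consists of an irreducible generator $Q$ on a finite set of phases, real rates $r_i$, and an initial distribution $\pi$ on the phases of positive rate. Both signs must occur among the rates, and zero rates are allowed. The level starts at $0$ and moves with velocity $r_i$ in phase $i$. The *busy period* $\tau$ is the time of its first return to $0$.

Take the Schur complement of $\lambda I-Q$ on the phases of nonzero rate, with the negative ones listed first, and divide row $i$ by $|r_i|$. For $\lambda\ge0$ the result $K(\lambda)$ is an irreducible M-matrix. The minimal nonnegative solution $S(\lambda)$ of the corresponding equation (1.1) is the transform of $\tau$, resolved by initial and final phase [1, 5]. Thus

$$\mathbb E\big[e^{-\lambda\tau};\tau<\infty\big]=\pi S(\lambda)\mathbf 1 .$$

**THEOREM 1.1.** *Let $f$ be the Laplace transform of a probability distribution on $(0,\infty)$. This distribution is that of the busy period of an irreducible fluid queue if and only if the following hold.*

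(i) *The function $f$ is algebraic and holomorphic at $\infty$, and the density (which is then entire) is positive on $(0,\infty)$.*

(ii) *There is $\lambda_*\le0$ such that $f$ continues holomorphically to all $\lambda\ne\lambda_*$ with $\operatorname{Re}\lambda\ge\lambda_*$. Near $\lambda_*$ we have $f(\lambda)=h(\sqrt{\lambda-\lambda_*})$, where $h$ is holomorphic and $h'(0)\ne0$.*

(iii) *The second branch $f^+(\lambda)=h(-\sqrt{\lambda-\lambda_*})$ continues analytically along $(\lambda_*,\infty)$, and $f^+>f$ there.*

*When these conditions hold, the queue can be chosen with exactly two phases of negative rate.*

The model for this result is O'Cinneide's theorem [14]; see also [13]. A distribution on $(0,\infty)$ is an absorption time of a finite chain exactly when its density is positive and its transform is rational with a single rightmost pole. Conditions (i) and (ii) are the expected analogues, and the square-root singularity is known [1, 4]. Condition (iii) has no counterpart for rational transforms. It comes from the second positive solution of (1.1), which appears in [10, Remark 3.1] and is studied in [8, 12]. To our knowledge, neither its role as a constraint on distributions nor the converse has been established before.

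Banderier and Drmota [2] give necessary conditions for an algebraic series to come from a positive polynomial system. Other inverse questions are the construction of a Markov additive process from prescribed ladder processes [7], and the recovery of a chain from its occupation law [15].

Necessity is proved in section 2 and sufficiency in sections 3–6. Section 7 gives consequences. We use two known results. The first is contained in [10, Theorems 3.1, 3.3, 4.2, and Lemma 4.6] and [11].

**THEOREM 1.2.** *If $K$ is an irreducible M-matrix, then (1.1) has a minimal nonnegative solution $S$, and $S>0$. The matrices $D-CS$ and $A-SC$ are irreducible M-matrices, nonsingular if $K$ is. The graph of $S$ is invariant under $H$, and the eigenvalues of $H$ are those of $D-CS$ and $-(A-SC)$.*

The second is due to Soittola [18]; see also [6, 14].

**THEOREM 1.3.** *A rational power series with nonnegative real coefficients and only one pole of smallest modulus has the form $u(I-xN)^{-1}v$, where the row $u$, the matrix $N$, and the column $v$ are nonnegative.*

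We delete every index of $N$ that lies on no path from the support of $u$ to that of $v$. The spectral radius of $N$ is then the reciprocal of the radius of convergence.

## 2. The second positive solution

In this section we prove that (i)–(iii) are necessary.

Let $\chi(z)$ be the Perron root of $Q-z\operatorname{diag}(r)$. It is convex, $\chi(0)=0$, and $\chi(z)\ge q_{ii}-zr_i$. So it has a minimum $\lambda_*\le0$, attained at some $z_*$. Let $V$ be the diagonal matrix of the right Perron vector at $z_*$, and replace $Q$ by the irreducible generator

$$V^{-1}(Q-z_*\operatorname{diag}(r)-\lambda_*I)V.$$

Then $K(\lambda)$ is replaced by a matrix diagonally similar to $K(\lambda+\lambda_*)-z_*J$, and a multiple of $J$ does not affect (1.1). We may therefore assume that

$$\lambda_*=0,\qquad \chi(0)=\chi'(0)=0,\qquad f=\pi S\beta,$$

where $\pi\ge0$, $\pi\neq0$, and $\beta>0$. We have $\chi''(0)>0$, since this is the asymptotic variance of the level and $r$ is not constant.

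A number $z$ is an eigenvalue of $H(\lambda)$ exactly when $\lambda I-Q+z\operatorname{diag}(r)$ is singular. Suppose this happens with $\operatorname{Re}\lambda\ge0$ and $z$ imaginary. Consider the entries of largest modulus of a null vector. By irreducibility, $\lambda+zr_i=0$ for every $i$, so $\lambda=z=0$.

Hence, for $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$, the invariant subspace of $H(\lambda)$ for the right half-plane is holomorphic in $\lambda$. For $\operatorname{Re}\lambda>0$ it is the graph of $S(\lambda)$, by Theorem 1.2 and analytic continuation. As $S$ is bounded there, it continues across the imaginary axis away from $0$.

The function $S$ is algebraic, because spectral projectors are rational in the entries and eigenvalues of $H$. The matrix $H(\lambda)/\lambda$ is holomorphic at $\infty$, with value $\operatorname{diag}(-1/r_i)$. So $S$ is holomorphic at $\infty$ and vanishes there.

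Near $\lambda=0$ exactly two eigenvalues are small, namely the solutions of $\chi(z)=\lambda$. They are holomorphic in $\sqrt\lambda$, and a circuit around $0$ exchanges them. The other eigenvalues stay away from the imaginary axis. Thus $S$ is meromorphic in $\sqrt\lambda$, and it is holomorphic since it is bounded for $\lambda>0$.

For $\lambda\ge0$ let $z_1,z_2$ be the smallest real eigenvalues of $D-CS$ and $A-SC$. Take positive vectors with

$$u(D-CS)=z_1u,\qquad (A-SC)v=z_2v.$$

These data are continuous for $\lambda\ge0$ and analytic for $\lambda>0$. The two small eigenvalues of $H$ are $z_1$ and $-z_2$. Substitution shows that

$$S^+=S+\frac{z_1+z_2}{uCv}\,vu \tag{2.1}$$

solves (1.1), and that $D-CS^+$ has the spectrum of $D-CS$ with $z_1$ replaced by $-z_2$. So $S^+$ is the second branch of $S$. By (2.1), $f^+-f$ is analytic and positive on $(0,\infty)$, and of exact order $\sqrt\lambda$ at $0$. This proves (ii) and (iii).

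It remains to consider the density, for the original chain. Fix a sequence of phases $i_0,\dots,i_j$ along which the busy period ends in $i_j$ with positive probability. The first $j$ holding times then range over a cone with nonempty interior, on which $\tau$ is linear. Their joint density, times the probability that the last holding time is long enough, is at least a constant multiple of $e^{-q\tau}$, where $q=\max|q_{ii}|$. So the density of $\tau$ at $\xi$ is at least a constant multiple of $\xi^{j-1}e^{-q\xi}$. This proves (i). □

## 3. Reduction to a power series

From now on $f$ satisfies (i)–(iii). For a large constant $\nu$ put

$$x=\frac{\nu}{\lambda-\lambda_*+\nu},\qquad F(x)=f(\lambda)=\sum F_nx^n,\qquad t=\sqrt{1-x}.$$

Let $\Omega=\{|x|<1+\delta\}\setminus[1,1+\delta)$, where $\delta>0$ will be decreased when necessary. We write $\operatorname{ord}$ for the order at $x=0$. A nonzero series *has positive coefficients* if all its coefficients from its order on are positive.

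**LEMMA 3.1.** *For large $\nu$, the function $F$ is holomorphic on $\Omega$ and is holomorphic in $t$ near $x=1$. It has positive coefficients, and $\operatorname{ord}F\ge1$. Its second branch $F^+$ is analytic on $(0,1)$, and $(F^+-F)/t>0$ on $(0,1]$.*

*Proof.* As a function of $z=\lambda-\lambda_*$, $f$ is holomorphic outside a segment $[-\epsilon,0]$ and a compact set $\Sigma\subset\{\operatorname{Re}z\le-\epsilon\}$. The closed unit $x$-disc is the region $|z+\nu|\ge\nu$. For large $\nu$ it meets these sets only at $0$. This gives everything except the signs of the coefficients.

Let $q(\xi)$ be $e^{-\lambda_*\xi}$ times the density. Then

$$q(\xi)=\frac1{2\pi i}\oint e^{\xi z}f\,dz,\qquad 
\nu F_{n+1}=\frac1{2\pi i}\oint\Big(1+\frac z\nu\Big)^nf\,dz=\sum_j\binom nj\frac{q^{(j)}(0)}{\nu^{j}} .$$

Put $\xi=n/\nu$. The derivatives $q^{(j)}(0)$ grow at most geometrically, and the first nonzero one is positive. So for small $\xi$ the first nonzero term dominates the sum.

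For large $\xi$, collapse the contour onto the segment and $\partial\Sigma$. The segment contributes

$$\frac1\pi\int_0^\epsilon(1-u/\nu)^n\big(-\operatorname{Im}h(i\sqrt u)\big)\,du .$$

By (iii), $h'(0)<0$. For small $\epsilon$ the integrand is therefore positive, and the integral is at least a constant multiple of $e^{-\epsilon\xi/4}$. The contribution of $\partial\Sigma$ is $O(e^{-\epsilon\xi/2})$. These bounds are uniform for large $\nu$.

On the remaining compact range of $\xi$, $\nu F_{n+1}-q(\xi)\to0$ uniformly as $\nu\to\infty$, and $q>0$. □

We now fix $\nu$. For $R>1$, let $\mathcal O_R$ be the space of functions that have real coefficients and are holomorphic near $|x|\le R$, apart from at most a simple pole at $R$. Let $\mathcal P_R$ consist of those that do have the pole and have positive coefficients. Their coefficients are comparable to $R^{-n}$, so

$$u\in\mathcal P_R,\quad v\in\mathcal O_R,\quad \operatorname{ord}v\ge\operatorname{ord}u\quad\Longrightarrow\quad u+\epsilon v\in\mathcal P_R\ \text{ for small }|\epsilon|. \tag{3.1}$$

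The bound on $|\epsilon|$ is uniform when $(R-x)v$ is bounded on a fixed larger disc.

Let $\Lambda$ be a large parameter, fix $0<s_0<s_1$, and put

$$s=\Lambda(1-x),\qquad R=1+s_0/\Lambda,\qquad \Delta=\{|x|\le1+\delta/2,\ |\arg(s+s_1)|\le3\pi/4\}.$$

Implied constants will not depend on $\Lambda$. On the straight sides of $\Delta$ we have $|t|^2\asymp u+1/\Lambda$, where $u$ is the distance to the vertex $1+s_1/\Lambda$. As in singularity analysis [9], it follows for $n\geq1$ and $j\in\{1,3\}$ that

$$\int_{\partial\Delta}|t|^j|x|^{-n-1}|dx|=O\Big((1+s_1/\Lambda)^{-n}\big(n^{-1-j/2}+n^{-1}\Lambda^{-j/2}\big)\Big)=O(R^{-n}n^{-1-j/2}). \tag{3.2}$$

The next lemma is a version of Pólya's multiplier theorem [16].

**LEMMA 3.2.** *Let $N$ have real, absolutely summable coefficients and be positive on $(0,1]$. There is $l_0$, depending only on $N$, with the following property. Fix $l\ge l_0$ and constants $s_0=\sigma_1<\sigma_2\le\dots\le\sigma_l$, and put $W=\prod_i(s+\sigma_i)^{-1}$. Let $N_\Lambda$ be holomorphic on $\Delta$ with real coefficients. Suppose that*

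$$\operatorname{ord}N_\Lambda\ge\operatorname{ord}N,\qquad N_\Lambda\to N\ \text{uniformly near }0,\qquad N_\Lambda-N(1)=O(|t|)\ \text{on }\partial\Delta .$$

*Then, for large $\Lambda$, the product $WN_\Lambda$ lies in $\mathcal P_R$ and has the same order as $N$.*

*Proof.* Dividing by a power of $x$, we may assume $N(0)>0$. Let $m_n$ be the coefficients of $(1-x)^{-l}$. The ratio $m_{n-j}/m_n$ lies in $[0,1]$. For fixed $j$ it equals $(n/(n+l))^j+o(1)$ as $l\to\infty$, uniformly in $n$. So the $n$th coefficient of $N(1-x)^{-l}$ is

$$m_n\big(N(n/(n+l))+o(1)\big).$$

We choose $l_0$ so that this is positive for all $n$ when $l\ge l_0$.

Consider any sequence of pairs $(\Lambda,n)$ with $\Lambda\to\infty$. If $n$ is constant, the $n$th coefficient of $\Lambda^lWN_\Lambda$ tends to that of $N(1-x)^{-l}$, which is positive.

Suppose that $n\to\infty$. The sequence $W_n$ is a convolution of geometric sequences, so it is log-concave, and $W_{n-1}/W_n$ increases to $R$. For fixed $n'$ we have $W_{n'-1}/W_{n'}\to n'/(n'+l-1)$. Hence $W_{n-j}/W_n\le R^j$, and this ratio tends to $1$ for fixed $j$. By (3.2), the $j$th coefficient of $N_\Lambda$ is $O(R^{-j}j^{-3/2})$. Dominated convergence now shows that the $n$th coefficient of $WN_\Lambda$, divided by $W_n$, tends to $N(1)>0$.

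So all coefficients are positive for large $\Lambda$. In the same way $N_\Lambda(R)\to N(1)$, so the pole at $R$ is present. □

## 4. Riccati equations satisfied by an algebraic function

Let $\mathbb K=\mathbb R(x,F)$ have degree $m+1$ over $\mathbb R(x)$. We identify $u\in\mathbb K$ with its principal branch and write $u^+$ for its second branch.

Let $\mathcal R$ be the ring of real rational functions with no poles in $0<|x|\le1$. It is a principal ideal domain. Let $\mathcal A$ be its integral closure in $\mathbb K$. The $\mathcal R$-module $\mathcal L=\mathcal A+F\mathcal A$ is free of rank $m+1$.

The principal branches of elements of $\mathcal L$ are finite for $0<|x|\le1$, so $\mathcal L/\mathcal R$ is torsion free. Hence $\mathcal L$ has a basis $1,\varphi_1,\dots,\varphi_m$. With $\varphi$ the column of the $\varphi_i$, we have

$$F=\alpha_0+\alpha\varphi,$$

where $\alpha_0$ and the row $\alpha$ have entries in $\mathcal R$.

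For $u\in\mathcal A$ define the matrix $[u]$ over $\mathcal R$ by $[u]\binom1\varphi=u\binom1\varphi$. Fix a basis $u_0,\dots,u_m$ of $\mathcal A$. We call a matrix function $U=\sum c_i[u_i]$ *admissible*, where the *coordinates* $c_i$ are arbitrary scalar functions. Admissible matrices form a commutative algebra. Partition $U$ with a $1\times1$ leading block and put

$$\zeta=U_{11}+U_{12}\varphi,\qquad \widehat U=U_{22}-\varphi U_{12}.$$

Then $U\binom1\varphi=\zeta\binom1\varphi$ and $(-\varphi,I)U=\widehat U(-\varphi,I)$. In particular, $U\mapsto\widehat U$ is multiplicative.

**LEMMA 4.1.** *Let $U$ be admissible, let $g$ be any column function, and put $X=\varphi-g$. Define*

$$\begin{aligned}
C&=-U_{12},& D&=U_{11}+U_{12}g=\zeta+CX,\\
L&=U_{22}-gU_{12}=\widehat U-XC,\quad& B&=U_{21}+U_{22}g-gD=(\zeta I-\widehat U+XC)X .
\end{aligned} \tag{4.1}$$

*Then $X(D-CX)=B+LX$. This is (1.1) with $A=-L$.*

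*Proof.* The alternative expressions in (4.1) follow from $U_{21}+U_{22}\varphi=\zeta\varphi$. Both sides of the equation are then equal to $\zeta X$. □

Our task is to choose rational $U$ and $g$ so that these coefficients have the signs required by a Markov chain.

Let $u_i^*$ be the basis dual to $u_i$ under the trace. Then $E=\sum u_i^*[u_i]$ is the projector onto $\binom1\varphi$ along the other branches of this vector. Replacing $u_i^*$ by its second branch gives the projector $E^+$ onto $\binom1{\varphi^+}$.

By Dedekind's different theorem [19], the $u_i^*$ have no poles at unramified points over $0<|x|\le1$. They have at most simple poles at points of ramification index two. Since $F$ generates $\mathbb K$, Lemma 3.1 gives three facts.

- The coordinates of $E$ are holomorphic on $\Omega$, apart from a pole at $0$.
- Those of $E^+$ are analytic on $(0,1)$.
- Those of $\Pi=E+E^+$ and $t(E-E^+)$ are holomorphic in $x$ near $1$.

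Put

$$\rho=\frac{\varphi^+-\varphi}{2t},\qquad p=-2tE_{12},\qquad p^+=2tE^+_{12}.$$

These are continuous on $(0,1]$. Near $1$ they are holomorphic in $t$, and $p^+(1)=p(1)$. The projector properties and Lemma 3.1 give

$$p\rho=p^+\rho=1,\qquad \widehat E=0,\qquad \widehat\Pi=\rho p^+,\qquad \alpha\rho>0\ \text{ on }(0,1]. \tag{4.2}$$

The upper right block of $EU=\zeta E$ gives, for every admissible $U$,

$$C=p(\zeta I-\widehat U)/(2t). \tag{4.3}$$

**LEMMA 4.2.** *We can choose $\varphi$ and an element $\beta\in\mathcal A$ so that the following hold. The matrices $[\beta]$ and $\Pi$ have the same coordinates at $x=1$, and $\rho(1)>0$. All entries of $M=\widehat{[\beta]}$, $p$, and $\alpha$ are positive on $(0,1]$.*

*Proof.* We will replace $\varphi$ by $G\varphi$ with $G\in GL_m(\mathcal R)$. So we need

$$G\rho>0,\qquad GMG^{-1}>0,\qquad pG^{-1}>0,\qquad \alpha G^{-1}>0. \tag{4.4}$$

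The last three inequalities say that $p$, $\alpha$, and the rows of $GM$ lie in the interior of the cone spanned by the rows of $G$.

*Near $x=0$.* Let $\mathbb F$ be the field of real meromorphic germs at $0$, ordered by the sign for small $x>0$. The second branch generates a field $\mathbb F(\xi)$, where $\xi=x^{1/e}$ for some $e\ge1$. Thus

$$\mathbb K\otimes\mathbb F=\mathbb F\oplus\mathbb F(\xi)\oplus\mathbb F',$$

where the summands correspond to the principal branch, the second branch and its conjugates, and all remaining branches.

Send a row $\gamma\in\mathbb F^m$ to the family of values $\gamma(\varphi^{(j)}-\varphi)$ on the nonprincipal branches. This identifies $\mathbb F^m$ with $\mathbb F(\xi)\oplus\mathbb F'$. The first component of $\gamma$ is $2t\gamma\rho$, and $\widehat{[u]}$ acts as multiplication by $u$.

If $z\in\mathbb F(\xi)$ is positive and $j$ is large, the first $e$ coefficients of $(1+\xi)^jz$, counted from the leading one, are positive. So $z$ has positive coordinates in the basis

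$$b_i=(1+\xi)^{-j}\xi^i,\qquad 0\le i<e.$$

By (4.2), this applies to the first components of $p$ and $\alpha$. Take $\beta=(0,(1+\xi)^{e-1},0)$. Then each $\beta b_i$ also has positive coordinates.

Let $v_1,\dots,v_l$ be a basis of $\mathbb F'$, and put $v_0=-\sum_{i\geq1} v_i$. As the rows of $G$ take $b_1,\dots,b_{e-1}$ and $b_0+x^{-j}v_i$ for $0\le i\le l$. In this basis the $b_0$-coordinate of a given element is divided equally among the last $l+1$ rows, up to $O(x^j)$. So for large $j$, (4.4) holds on some interval $(0,\epsilon]$.

*Along the interval.* On $(0,\epsilon]$, the vectors $\rho$ and $p^+$ are right and left eigenvectors of $M$ for the same eigenvalue, because $[\beta]$ commutes with $E^+$. Since $G\rho>0$, this eigenvalue is the Perron root of $GMG^{-1}$. Hence $p^+G^{-1}>0$, and so $G\widehat\Pi G^{-1}>0$.

By convexity we may deform the coordinates of $[\beta]$ into those of $\Pi$ on $[\epsilon/2,\epsilon]$. We use $\Pi$ from then on. It remains to extend $G$ so that $G\rho>0$ and $p^+,p,\alpha$ stay inside the cone.

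Write the rows at $\epsilon$ as $g_ip^++n_i$, with $g_i>0$ and $n_i\rho=0$. Keep the $g_i$ constant. Transport the $n_i$ by a continuous trivialization of the annihilator of $\rho$ over $[\epsilon,1]$. Then $p^+$ remains inside the cone.

If all the $n_i$ are multiplied by a factor $\Theta\ge1$, the cone grows. As $\Theta\to\infty$ it exhausts the half-space $\gamma\rho>0$. By (4.2) and compactness, a continuous $\Theta(x)$ that starts at $1$ and rises quickly enough gives (4.4) on $(0,1]$.

*Approximation.* The entries of $G$ and the coordinates of $[\beta]$ now lie in the ring $\mathcal C$ of continuous functions on $(0,1]$ that are meromorphic near $0$. All quantities in (4.4) are bounded above and below by constant multiples of powers of $x$. So (4.4) survives perturbations bounded by $\epsilon'x^j$, for some $j$ and $\epsilon'>0$.

By the Weierstrass theorem, every element of $\mathcal C$ can be approximated in this sense by a Laurent polynomial with the same value at $1$. This provides $\beta\in\mathcal A$.

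For $G$ we must also preserve invertibility. Rescale a row so that $\det G=\pm1$. Up to a constant factor, $G$ is then a product of elementary matrices over $\mathcal C$, as we now check. Gaussian elimination over $\mathbb F$, with the multipliers extended continuously, reduces this to a path $G_1$ in $SL_m(\mathbb R)$ that equals $I$ near $0$. For large $n$, $G_1(x)$ is the product of the matrices

$$G_1(ix/n)\,G_1((i-1)x/n)^{-1},\qquad i=n,\dots,1,$$

all close to $I$. Near $I$, an element of $SL_m(\mathbb R)$ is a product of a fixed sequence of elementary matrices whose entries depend continuously on it.

Approximating the entries of all the elementary factors gives $G\in GL_m(\mathcal R)$. □

We make the following normalizations, in order. None affects Lemma 4.2.

1. Multiply $\varphi$ by a power of $x$ so that $p$ and $\alpha$ vanish at $0$.
2. Multiply $\beta$ by a power of $x$ so that every entry of $M$ has larger order than every entry of $p$ and $\alpha$.
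3. Fix an integer $d$ larger than all these orders and larger than $\operatorname{ord}F$.
4. Subtract a Laurent polynomial from $\varphi$ so that $\varphi=O(x^d)$.
5. Multiply the $u_i$ by a power of $x$ so that $[u_i]=O(x^d)$.

Write $\rho_1=\rho(1)$. By (4.2), on $\Omega$ we have

$$M-x^d\rho_1p,\quad p-pM,\quad \rho_1-M\rho_1,\quad 1-x^dp\rho_1\ =\ O(|t|). \tag{4.5}$$

## 5. Equations with positive coefficients

So far the entries of $M$, $p$, and $\alpha$ have positive *values*. We need positive *coefficients*. We obtain them by attaching a long random delay to each entry, so that Lemma 3.2 applies. The delays are modelled on exit times of a slow random walk.

**PROPOSITION 5.1.** *There are $R>1$, a rational admissible $U$, a rational column $g$, and a rational scalar $\kappa$ with the following properties. The matrix $U$ is holomorphic on $|x|\le R$. The functions $g$ and $\kappa$ lie in $\mathcal O_R$, and $\kappa$ has no zeros in $|x|\le R$. We have $g=O(x^d)$ and $D(0)>0$. With the notation (4.1), all entries of*

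$$1-D,\qquad L,\qquad B/\kappa,\qquad \kappa C,\qquad \kappa\alpha,\qquad c=\alpha_0+\alpha g \tag{5.1}$$

*lie in $\mathcal P_R$. Their orders are those of the corresponding entries of $1$, $M$, $x^d\rho_1$, $p$, $\alpha$, and $F$.*

*Proof.* The functions $1,M,x^d\rho_1,p,\alpha$ are holomorphic on $\Omega$ and holomorphic in $t$ near $1$. Their coefficients are therefore absolutely summable. Fix an integer $k$ such that $2k\ge l_0$ in Lemma 3.2 for each of their entries. We then let $\Lambda\to\infty$.

*Step 1: the scalar model.* Define $\theta$ by $\cosh\theta=1+s$, with $\theta>0$ for $s>0$. Put

$$a=\frac{e^{k\theta}}{2\cosh k\theta},\qquad b=1-a,\qquad w=\frac{\sinh k\theta}{\sinh3k\theta},\qquad w_1=\frac w{2\cosh k\theta},$$

$$\kappa=\frac t{\sinh3k\theta},\qquad X_0=t(\coth3k\theta-1),\qquad C_0=\frac{a-b}{2t}.$$

The addition formulas give

$$b-X_0C_0=w,\qquad \kappa C_0=w_1,\qquad (a-b+X_0C_0)X_0=\kappa w_1. \tag{5.2}$$

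The functions $w$, $w_1$, and $\sqrt{2+s}\,\kappa$ are positive multiples of products $\prod(s+\sigma_i)^{-1}$, with $2k$, $3k$, and $3k-1$ factors. The $\sigma_i$ lie in $(0,2)$. In each case the smallest is $s_0=1-\cos(\pi/(3k))$, and it is simple.

Choose $s_0<s_1<s_2<s_3=1-\cos(\pi/(2k))$. This defines $R$ and $\Delta$. Let $\Delta'$ be $\Delta\cap\Omega$ with small fixed $s$-discs about $0$ and $-s_0$ removed. Since $|e^\theta|\asymp1+|s|$, the following hold in modulus on $\Delta'$:

$$\begin{gathered}
a-b\asymp a-b+X_0C_0\asymp1,\qquad b\asymp w\asymp(1+|s|)^{-2k},\\
X_0/t\asymp X_0C_0\asymp(1+|s|)^{-6k},\qquad t\asymp\Lambda^{-1/2}(1+|s|)^{1/2}.
\end{gathered} \tag{5.3}$$

*Step 2: closing the slit.* Let $\psi$ be meromorphic on $\Omega$. Suppose that $\psi=\psi_0+\psi_1$ on the slit disc $|s|<s_3$. Here $\psi_0$ is meromorphic on the full disc, while $\psi_1$ is holomorphic on the slit disc and is $O(\Lambda^{-j})$ on every smaller slit disc. Put

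$$\mathcal I(s)=\frac{(s+2)^{-6k}}{2\pi i}\int_{|\sigma|=s_2}\frac{(\sigma+2)^{6k}\psi_1(\sigma)}{\sigma-s}\,d\sigma .$$

Define $\psi^\sharp=\psi_0+\mathcal I$ inside the circle and $\psi^\sharp=\psi+\mathcal I$ outside it. By the jump formula for Cauchy integrals, these continue one another across the circle, except at $-s_2$. So $\psi^\sharp$ is meromorphic on $\Delta$ and has no new poles there. Deforming the circle when $s$ is close to it, we get

$$\psi^\sharp-\psi=O\big(\Lambda^{-j}(1+|s|)^{-6k}\big)\quad\text{on }\Delta\cap\Omega. \tag{5.4}$$

We first apply this to the coordinates of

$$aE+b[\beta](I-E)=(aE+bE^+)+b([\beta]-\Pi)(I-E).$$

The first term on the right equals $\frac12\Pi+C_0\,t(E-E^+)$, which is holomorphic for $|s|<s_3$. The second has coordinates $O(|t|^2/|t|)=O(\Lambda^{-1/2})$ on smaller discs. Call the resulting admissible matrix $U$.

We next apply it to $\psi=x^{-d}\varphi-\rho_1X_0$. Near $x=1$, the part of $x^{-d}\varphi$ that is odd in $t$ is $-t\rho_1+O(t^3)$. So $\psi$ is a holomorphic function of $x$, minus $\rho_1t\coth3k\theta$, plus $O(\Lambda^{-3/2})$. Put $g=x^d\psi^\sharp$. Its only singularity in $\Delta$ is a simple pole at $R$.

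By (5.3) and (5.4), on $\Delta'$ we have

$$\zeta=a+x^db\,O(\Lambda^{-1/2}),\qquad \widehat U=bM+x^db\,O(\Lambda^{-1/2}),\qquad X=x^dX_0\big(\rho_1+O(\Lambda^{-1})\big). \tag{5.5}$$

The coordinates of $U$ may have poles at $0$. The matrix itself does not, by (4.3) and (5.5). So $U$ is holomorphic on $\Delta$. Also $D(0)=a|_{x=0}>0$.

*Step 3: the first five functions in (5.1).* Insert (5.5) into (4.1) and (4.3), and use (5.2). Up to relative errors $O(\Lambda^{-1/2})$, this gives

$$\begin{aligned}
C&=C_0p+b(p-pM)/(2t),\\
L&=wM+X_0C_0(M-x^d\rho_1p),\\
1-D&=w+X_0C_0(1-x^dp\rho_1),\\
B&=x^d\kappa w_1\rho_1+x^dX_0\big(b(\rho_1-M\rho_1)-X_0C_0(1-x^dp\rho_1)\rho_1\big).
\end{aligned}$$

Here "relative" refers to the scalar factors $C_0$, $w$, $w$, and $x^d\kappa w_1$. By (4.5) and (5.3), the last term in each line is also of relative size $O(\Lambda^{-1/2})$. Hence, on $\Delta'$,

$$\frac{1-D}w,\quad \frac Lw,\quad \frac B{\kappa w_1},\quad \frac{\kappa C}{w_1}\qquad\text{differ by }O(\Lambda^{-1/2})\text{ from}\qquad 1,\quad M,\quad x^d\rho_1,\quad p. \tag{5.6}$$

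The four quotients are holomorphic on $\Delta$. Indeed, the first expressions in (4.1) involve only $U$ and $g$. At $R$, they show that $D$ and $L$ have at most simple poles, $B$ has at most a double pole, and $C$ has none.

At $0$ we have

$$L=bM+O(x^d),\qquad B=O(x^d),\qquad C=p(aI-bM)/(2t)+O(x^d).$$

By our normalizations, each entry of a quotient in (5.6) has order at least that of its limit. Lemma 3.2 therefore applies to the first four functions in (5.1). It also applies to $\sqrt{2+s}\,\kappa\alpha$. Since $(2+s)^{-1/2}$ has positive coefficients in $x$ and is holomorphic beyond $R$, the entries of $\kappa\alpha$ lie in $\mathcal P_R$ as well.

*Step 4: the function $c$.* We have $c=F-\alpha X$. Put $\omega=\alpha(1)\rho_1>0$. Then

$$F=F(1)-\omega t+\omega'(1-x)+O(|t|^3)$$

for some constant $\omega'$. By (5.5), $\alpha X=\omega X_0+O(|t|^3)$ on $\Delta'$. Thus

$$c=F(1)+\omega'(1-x)-\omega\,t\coth3k\theta+c_1,\qquad c_1=O(|t|^3)\ \text{ on }\Delta'.$$

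The function $c_1$ is holomorphic on $\Delta$, apart from at most a simple pole at $R$. Integration around the removed disc shows that its residue is $O(\Lambda^{-5/2})$. By (3.2), its $n$th coefficient is

$$O\big(R^{-n}\min(n,\Lambda)^{-5/2}\big).$$

The function $-t\coth3k\theta$ is meromorphic off $[1+2/\Lambda,\infty)$ and is $O(|x|^{1/2})$ at infinity. On $(1,1+2/\Lambda)$, where $\theta=i\phi$, it equals $-\sqrt{x-1}\cot3k\phi$. So each pole contributes a positive amount to its coefficients. The pole at $R$ contributes an amount comparable to $\Lambda^{-3/2}R^{-n}$.

On the cut, $\coth3k\theta$ is real and at least $1$. So the cut contributes at least

$$\frac1\pi\int_{1+2/\Lambda}^\infty\sqrt{u-1}\;u^{-n-1}\,du .$$

For $n\le\Lambda$, the range $2/n\le u-1\le3/n$ shows that this is at least a constant multiple of $n^{-3/2}$. The $n$th coefficient of $-t\coth3k\theta$ is therefore at least a constant multiple of $R^{-n}\min(n,\Lambda)^{-3/2}$.

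It follows that, for some $n_0$ and all large $\Lambda$, the coefficients of $c$ are positive for $n\ge n_0$ and the pole is present. Finally, $c-F=O(x^d)$, and $c\to F$ uniformly near $0$. By Lemma 3.1, the remaining coefficients, from $\operatorname{ord}F$ on, are positive for large $\Lambda$.

*Step 5: rationality.* Fix such a $\Lambda$. On a disc slightly larger than $|x|\le R$, consider the coordinates of $U$, the entries of $x^{-d}g$, and $\kappa$. Each is the sum of a rational polar part and a holomorphic function. Replace the holomorphic parts by Taylor polynomials of high degree.

The matrix $U$ remains admissible, and $\kappa$ remains free of zeros. The functions in (5.1) remain in $\mathcal O_R$. After multiplication by $R-x$, they change by an arbitrarily small amount on a fixed larger disc. Their orders do not decrease, since $U$ and $g$ change by $O(x^d)$. By (3.1), they remain in $\mathcal P_R$ with the same orders. □

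## 6. Construction of the queue

Put $Y=X/\kappa$, $B_1=B/\kappa$, $C_1=\kappa C$, and $\alpha_1=\kappa\alpha$. By Lemma 4.1,

$$Y(D-C_1Y)=B_1+LY,\qquad F=c+\alpha_1Y. \tag{6.1}$$

This equation determines the coefficients of $Y$ recursively and shows that they are nonnegative. We must now absorb $c$ and $\alpha_1$ into a single irreducible equation.

Let $x_0=\nu/(\nu-\lambda_*)\in(0,1]$ be the point corresponding to $\lambda=0$, and put $y=(x/x_0)^d$. Let $P$ be the sum of the terms of $F$ of degree less than $d$. Denote by $\tilde F,\tilde c,\tilde\alpha_0$ the result of adding $yP-P$ to $F,c,\alpha_0$. Both $c-P$ and $\tilde c$ lie in $\mathcal P_R$ and have order $d$. By (6.1),

$$\tilde F(D-C_1Y)=B_0+L_0Y,$$

where

$$B_0=D\tilde c+\alpha_1B_1=\tilde\alpha_0D+\alpha(U_{21}+U_{22}g),\qquad L_0=\alpha_1L-\tilde cC_1=\kappa(\alpha U_{22}+\tilde\alpha_0U_{12}).$$

The first expressions show that $\operatorname{ord}B_0\ge d$, and that each entry of $L_0$ has at least the order of the corresponding entry of $\alpha_1$. The second expressions show that $B_0$ and $L_0$ lie in $\mathcal O_R$.

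For positive constants $\gamma,\mu,\epsilon$, put $\eta=x/(1-\gamma y)$ and

$$A_*=\begin{pmatrix}\mu&-\mu\alpha_1-L_0\\-\epsilon y\mathbf 1&-L+\epsilon y\mathbf 1\alpha_1\end{pmatrix},\qquad
b_1=\begin{pmatrix}\mu\tilde c+B_0\\B_1-\epsilon y\tilde c\,\mathbf 1\end{pmatrix},\qquad
b_2=\begin{pmatrix}(\mu+D+\eta)P\\-\epsilon yP\mathbf 1\end{pmatrix}.$$

The matrix $Z_0=\begin{pmatrix}\tilde F&P\\Y&0\end{pmatrix}$ solves (1.1) when the coefficients $A,B,C,D$ there are taken to be

$$A_*,\qquad (b_1,b_2),\qquad \begin{pmatrix}0&C_1\\0&0\end{pmatrix},\qquad \operatorname{diag}(D,D+\eta).$$

Let

$$T=\begin{pmatrix}1&\gamma\\-y&1-\gamma y\end{pmatrix},\qquad v_-=\begin{pmatrix}1-\gamma\\1\end{pmatrix}.$$

Then $\det T=1$, and $Z=Z_0T$ solves (1.1) with the coefficients $A_*$ and

$$B_*=\big(b_1-yb_2,\ \gamma b_1+(1-\gamma y)b_2\big),\qquad
C_*=\begin{pmatrix}0&(1-\gamma y)C_1\\0&yC_1\end{pmatrix},\qquad
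D_*=\begin{pmatrix}D+\gamma y\eta&-\gamma x\\-y\eta&D+x\end{pmatrix}.$$

Since $Tv_-=(1,1-y)^T$, the first entry of $Zv_-$ is $\tilde F+(1-y)P=F$.

We choose the constants by means of (3.1).

- Take $\gamma<1$ so small that $\eta$ is holomorphic near $|x|\le R$, and $(1-\gamma y)C_1$ and $1-D-\gamma y\eta$ have entries in $\mathcal P_R$.
- The first row of $B_*$ is $\mu\big(c-P,\ \gamma(c-P)+P\big)$ plus terms independent of $\mu$, of orders at least $d$ and $\operatorname{ord}F$. Take $\mu$ so large that this row and $\mu\alpha_1+L_0$ have entries in $\mathcal P_R$.
- The other rows of $B_*$ are $(B_1,\gamma B_1)$ plus $\epsilon$ times terms of order at least $d$. Take $\epsilon$ so small that these rows and $L-\epsilon y\mathbf 1\alpha_1$ have entries in $\mathcal P_R$.

Let $\sigma(x)$ be the affine function with $\sigma(0)=D(0)/2$ and $\sigma(x_0)=(D-C_1Y)(x_0)$. Define

$$K_*(\lambda)=\frac1x\begin{pmatrix}D_*-\sigma I&-C_*\\-B_*&A_*+\sigma I\end{pmatrix}.$$

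Its Riccati equation is the one solved by $Z$. By the choices above,

$$K_*=\Gamma/x-W_0-W(x).$$

Here $\Gamma$ is a positive diagonal matrix, and $W_0$ is a constant matrix with nonnegative off-diagonal entries. Each nonzero entry of $W$ has the form

$$x\,u(I-xN)^{-1}v,$$

with nonnegative data and with $N$ of spectral radius less than $1$. For entries coming from $\mathcal P_R$ this follows from Theorem 1.3. For the monomials and the geometric series $y\eta$ it is immediate.

Give the first two indices negative rates and the other $m+1$ indices positive rates, with $|r_i|=\nu/\Gamma_{ii}$. We have

$$x\,u(I-xN)^{-1}v=\nu\,u\big((\lambda-\lambda_*+\nu)I-\nu N\big)^{-1}v.$$

So each entry of $W$ is produced by a block of zero-rate phases with the stable matrix $\nu N-(\nu-\lambda_*)I$. We obtain a matrix $\widetilde Q$ with nonnegative off-diagonal entries, such that $\operatorname{diag}(|r_i|)K_*(\lambda)$ is the Schur complement of $\lambda I-\widetilde Q$.

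The matrix $\widetilde Q$ is irreducible. Indeed, all off-diagonal entries of $A_*$ and all entries of $B_*$ are nonzero, both rows of $C_*$ are nonzero, and unused auxiliary indices were deleted.

At $x=x_0$ we have $Tv_-=(1,0)^T$. Therefore

$$v_+=Zv_-=\binom{\tilde F}{Y}>0,\qquad (D_*-C_*Z)v_-=(D-C_1Y)v_-=\sigma v_- .$$

Together with the Riccati equation, this gives $K_*(0)\binom{v_-}{v_+}=0$. Extend this vector to the zero-rate phases by solving their block equations. We obtain $v>0$ with $\widetilde Qv=0$. Hence

$$Q=\operatorname{diag}(v)^{-1}\widetilde Q\operatorname{diag}(v)$$

is an irreducible generator.

Let $S(\lambda)$ be the minimal solution for this queue. By section 2, it is a power series in $x$ without constant term. So $\operatorname{diag}(v_+)S\operatorname{diag}(v_-)^{-1}$ and $Z$ are both solutions of this kind of the same equation. Such a solution is determined recursively, because $A_*(0)$ is nonnegative diagonal, $D_*(0)=D(0)I$ with $D(0)>0$, and $C_*(0)=0$. The two solutions therefore coincide.

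Start the queue in the first phase of positive rate. The transform of its busy period is $F(x)/F(x_0)=f(\lambda)$. This completes the proof of Theorem 1.1. □

## 7. Consequences and examples

A homogeneous fluid queue cannot detect when it reaches a marked level. There is thus no evident way to make it run two prescribed busy periods in succession. Nor is there an evident way to choose between two queues while keeping the chain irreducible. Nevertheless, the corresponding distributions can always be produced.

**COROLLARY 7.1.** *The busy period distributions of irreducible fluid queues, with zero rates allowed, are closed under finite mixtures and convolutions.*

*Proof.* Let $f_1,f_2$ satisfy (i)–(iii). Condition (i) is clearly preserved. Each $f_i$ is positive at and to the right of its own branch point.

Let $\lambda_*$ be the larger of the two branch points. A circuit around $\lambda_*$ replaces $f_i$ by $f_i^+>f_i$ if $f_i$ branches there, and otherwise leaves it unchanged. So it strictly increases every proper convex combination, and the product, along $(\lambda_*,\infty)$. The increase has exact order $\sqrt{\lambda-\lambda_*}$ at $\lambda_*$. This gives (ii) and (iii). □

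Condition (iii) does not follow from (i) and (ii), even for completely monotone densities.

*Example 7.1.* Let $q$ be a polynomial that is positive on $[1,3]$. Consider the probability density proportional to

$$\int_1^3e^{-u\xi}\,q(u)\sqrt{(u-1)(3-u)}\;du .$$

Up to a positive factor, its transform is a polynomial minus $q(-\lambda)\sqrt{(\lambda+1)(\lambda+3)}$. So (i) and (ii) hold with $\lambda_*=-1$. Condition (iii) holds exactly when $q$ has no zero in $(-\infty,1)$.

Thus $q(u)=u^2+\epsilon$ gives a busy period for every $\epsilon>0$. No irreducible fluid queue, of any size, has the busy period given by $q(u)=u^2$ or by $q(u)=u$.

*Example 7.2.* Let $f$ be the transform in Example 7.1 with $q=1$, and let $0<\epsilon<1$. The geometric compound $(1-\epsilon)f/(1-\epsilon f)$ is never a busy period transform of an irreducible fluid queue. If $\epsilon f(-1)\ge1$, it violates (ii). Otherwise its second branch has a pole on $(-1,\infty)$, since $f^+\to\infty$, and it violates (iii). Phase-type distributions, in contrast, are closed under this operation.

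*Remark 7.1.* Conditions (i)–(iii) are in particular necessary for queues without zero rates, and so for the families $K+\lambda I$ with $-K$ an irreducible generator. Our construction does use zero rates, and we do not claim that the conditions are sufficient for that smaller class. The proof also gives no explicit bound on the number of phases.
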